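# Generic Identifiability of Hidden Continuous-Time Bayesian Networks from the Equilibrium of Their Binary Children

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *continuous-time Bayesian network* (CTBN), slow components driven only by an autonomous fast subnetwork become independent as the separation of scales tends to infinity. We show that the dependence remaining at finite separation can determine the whole subnetwork, without any observation over time. We consider an irreducible hidden CTBN whose components have observed binary children. Each child has one known parent and influences nothing, and all rates are unknown. Suppose that the hidden components have at most $d$ states and $\Delta$ hidden neighbors, and are connected by edges with dependent endpoints. If each has at least $N_0(d,\Delta)$ children, then for almost all rates of the children, their equilibrium marginals of order $2\Delta+3$ determine the hidden directed graph and all rates. Uniqueness holds among networks with the same state spaces and degree bound, up to state labels and one unit of time. The bounds do not depend on the size of the network, the graph may be cyclic, and the hidden rates need not be generic. For a single hidden component with $n$ states and generic rates, the joint equilibrium distribution of $\max(11,\,2\lceil\log_2 n\rceil+5)$ children suffices, and that of at most $2\log_2 n$ children does not.

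## 1 Introduction

Many systems that are modeled as Markov processes cannot be followed in time. A cell, for example, is destroyed when its gene expression is measured. The data are then *snapshots*: independent samples of the equilibrium distribution. Often the components of interest are not measured at all, and we see only components that they drive.

Continuous-time Bayesian networks (Nodelman et al. [2002]) describe such systems by a directed graph and one conditional rate matrix per component. Friedman and Kupferman [2006] studied CTBNs in which some components are faster than the others by a factor $1/\epsilon$, and showed how to eliminate the fast ones as $\epsilon\to0$. They stressed that this elimination does not connect the children of an eliminated component, unlike marginalization in a Bayesian network. The children are dependent for $\epsilon>0$, but the dependence disappears in the limit. This raises the question of how much information it carries.

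For static models the corresponding question is well understood. A hidden variable with $n$ states is generically identified by $2\lceil\log_2n\rceil+1$ binary children (Allman et al. [2009]). The proof rests on the conditional independence of the children given the hidden variable. This independence fails in a CTBN, where the children also remember earlier states of their parent.

Work on recovering dynamics from an equilibrium distribution has mostly assumed that all components are observed. Dettmer and Berg [2018] proposed an estimator for Markov processes, taking uniqueness as an assumption. Identifiability has been proved for classes of linear Gaussian systems (Dettling et al. [2023]), for generic connected linear non-Gaussian systems (Recke and Hansen [2026]), and for diffusions with a known acyclic graph (Schwank and Drton [2026]). Garcez Vicente and Salehkaleybar [2026] treat linear systems with latent variables. In biology, reporters with unequal response times are used to extract particular dynamical features from snapshots (Khmelinskii et al. [2012], Joly-Smith et al. [2021]). The same effect underlies our results.

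In this paper we prove that an entirely hidden CTBN is identified by the equilibrium of sufficiently many generic binary children, each with one known parent. Under a degree bound and a connectivity assumption, a bounded number of children per component and marginals of bounded order are enough (Theorem 3.1). For one hidden component with generic rates, we find the required number of children up to an additive constant (Theorem 3.2). For $n\ge5$, four children more than in the static theorem of Allman et al. suffice to recover the whole rate matrix, up to scale. We know of no earlier theorem that identifies a fully hidden finite-state network from the equilibrium of finitely many binary variables with unknown rates.

## 2 Continuous-time Bayesian networks

Let $Z=(Z_1,\dots,Z_M)$ be a Markov process on $S=S_1\times\dots\times S_M$, where $d_j=|S_j|$ satisfies $2\le d_j\le d$. It is a CTBN if each transition changes one component, and the rates at which $Z_j$ changes depend only on $Z_j$ and on a set of parents $\mathrm{Par}(j)$. These rates form the conditional rate matrix $Q^j$. The joint rate matrix is $Q=(q_{z,z'})$.

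We allow cycles and zero rates, but we always assume that $Q$ is irreducible. Its equilibrium distribution is then a positive row vector $\pi$. The *degree* of the network is the largest number of components of $Z$ that are adjacent to one component, in either direction.

We call $Z$ the *hidden* network and attach to it observed binary components $Y_i$, called *children*. Each child has exactly one parent, which is hidden, and is not a parent of any component. When its parent is in state $b$, the child makes the transitions
$$0\to1\ \text{ at rate } r_i(b)f_i(b),\qquad 1\to0\ \text{ at rate } r_i(b)(1-f_i(b)),$$
where $r_i(b)>0$ and $0<f_i(b)<1$. Every binary conditional rate matrix with positive rates has this form. We write $\eta_i=(f_i,r_i)$, and also regard $f_i$ and $r_i$ as functions on $S$.

For a set $I$ of children, let $r_I=\sum_{i\in I}r_i$ and $f_I=\prod_{i\in I}f_i$. Let $R_I$ be the diagonal matrix on $S$ with entries $r_I(z)$. At equilibrium, set
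$$v_I(z)=\Pr(Z=z,\ Y_i=1\text{ for all }i\in I),\qquad m_I=\sum_z v_I(z).$$
The moments $m_I$ are the observable quantities. Stationarity gives
$$v_\emptyset=\pi,\qquad v_I\,(R_I-Q)=\sum_{i\in I}v_{I\setminus i}\,r_if_i, \tag{1}$$
with pointwise products on the right. For $I\neq\emptyset$ the matrix $R_I-Q$ is strictly diagonally dominant, hence invertible.

Thus $m_I$ is a rational function of the $\eta_i$, linear in each $f_i$. Its denominator divides a product of the determinants $\det(R_J-Q)$, $\emptyset\ne J\subseteq I$. We use (1) to define $v_I$ and $m_I$ for complex parameters as well.

## 3 CTBNs with hidden components

Two networks have the same *layout* if they have the same hidden state spaces and the same assignment of children to parents. Their hidden graphs may differ. They are *equivalent* if one is obtained from the other by permuting the states of each hidden component and multiplying all rates, hidden and observed, by one positive constant. Equivalent networks have the same moments. They also have the same hidden graph, once edges that affect no rate are deleted.

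Independent subnetworks can be rescaled separately, so some form of connectivity is needed. Call an edge between $Z_j$ and $Z_l$ *visible* if, in the stationary process, $Z_j(s)$ and $Z_l(t)$ are dependent for some times $s,t$.

**Assumption 3.1** *The visible edges, taken without direction, connect all the hidden components.*

The assumption is vacuous for $M=1$. On a connected graph it holds for almost all rates. Indeed, the equal-time covariance of two indicators across an edge is a rational function of the rates. It is nonzero when the other edges have no effect and one indicator is a fast noisy copy of the other.

Our main results are the following two theorems.

**Theorem 3.1** *Let $Q$ be an irreducible hidden CTBN of degree at most $\Delta$ that satisfies Assumption 3.1. Suppose that every hidden component has at least*
$$N_0=224\,(2\Delta+1)^2d^{\Delta+2}$$
*children. Then the following holds for almost all rates of the children. Every network with the same layout, degree at most $\Delta$, and the same moments $m_I$ for $|I|\le2\Delta+3$ is equivalent to the given one.*

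**Theorem 3.2** *Consider a single hidden component with $n\ge2$ states and $N\ge1$ children.*

1. *If $N\ge\max(11,\,2\lceil\log_2n\rceil+5)$, then for almost all hidden and observed rates, every network with the same layout and the same equilibrium distribution of the children is equivalent to the given one.*
2. *If $N\le2\log_2n$, this conclusion fails for almost all rates.*

*Remark.* Neither theorem assumes that the competing network is generic. For $M=1$ and $\Delta=0$, Theorem 3.1 says that *every* irreducible chain on $n$ states is determined, up to labels and scale, by the third-order marginals of $224n^2$ generic children.

**Example 3.1** Let two children have constant speeds $r_1\equiv\lambda_1$ and $r_2\equiv\lambda_2$. Their parents may differ. Set
$$G_{12}(\lambda)=\int_0^\infty e^{-\lambda t}\,\mathrm{Cov}\big(f_1(Z(0)),f_2(Z(t))\big)\,dt,$$
and define $G_{21}$ symmetrically. Equation (1) gives
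$$m_{\{1,2\}}=\pi(f_1)\pi(f_2)+\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\big(G_{12}(\lambda_1)+G_{21}(\lambda_2)\big). \tag{2}$$
An equal-time covariance of the children therefore contains Laplace transforms of time correlations of the hidden process. It is $O(\epsilon)$ when $Q$ is replaced by $Q/\epsilon$. The difficulty is that the points at which the transforms are evaluated are unknown, and so are the functions $f_i$.

Both theorems follow from one proposition. We mark the quantities of the competing network by primes, and write $\xi_i=(\eta_i,\eta_i')$. Let $F$ be the field generated by the entries of $Q$. We call the children *generic* if the coordinates of all the $\eta_i$ are algebraically independent over $F$. Since $F$ is countable, this holds almost everywhere.

We also fix one *reference child* of each hidden component. The conditional means of a generic child, given the states of its parent, are distinct. This is because they are rational functions over $F$ that tend to the values $f_i(b)$ as the child becomes fast.

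**Definition 3.1** *Let $U$ be a set of hidden components, and let $K\subset\mathbb C$ be a field containing the entries of $Q$ and $Q'$. A* free family *for $U$ over $K$ consists of three children of each $j\in U$, such that:*

1. *the coordinates of each $\eta_i$ in the family are algebraically independent over $K$;*
2. *the transcendence degree over $K$ of all the $\xi_i$ in the family is the sum of their separate transcendence degrees.*

Informally, the members of a free family can be varied one at a time, and the competitor must follow each variation by adjusting that child alone. We say that a child *lies in* $K$ if all coordinates of $\xi_i$ do.

**Proposition 3.1** *Let two networks have the same layout and the same moments of order at most $|U|+2$, and let the children of the first be generic. Suppose that $U$ has a free family over $K$, and that the reference children of $U$ lie in $K$. Then:*

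*(a) There is a unique relabeling of the competitor's states in $U$ under which each reference child has the same conditional means, given its parent, in both networks. After this relabeling, $Z_U$ has the same equilibrium distribution in both.*

*(b) Let $\kappa_j$ be the ratio of the equilibrium jump frequency of $Z_j$ in the competitor to that in the first network. If $j\in U$ and $\mathrm{Par}(j)\cup\mathrm{Par}'(j)\subseteq U$, then $Q'^j=\kappa_jQ^j$.*

*(c) If $j,l\in U$ are joined by a visible edge of the first network, then $\kappa_j=\kappa_l$.*

*(d) If $Q'=Q$ after the relabeling, then $\eta_i'=\eta_i$ for every child of $U$ that lies in $K$.*

The proof, given in Appendix A, continues the moments to complex rates. Their poles, like the one at $\lambda_1+\lambda_2=0$ in (2), force the speeds $r_i'$ to be affine functions of the $r_i$. We can then make a child infinitely fast in both networks at once, and such a child reads off the state of its parent. The next section constructs the free families.

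## 4 Identification of hidden CTBNs

### 4.1 A single hidden component

With one hidden component and $N$ children there are $p=n^2-n+2nN$ parameters. The following lemma is proved in Appendix B.

**Lemma 4.1** *If $N\ge2\max(4,\lceil\log_2n\rceil+1)$, then the Jacobian of the map from parameters to moments has generic rank $p-1$.*

*Proof of Theorem 3.2.* Take all the parameters to be algebraically independent over the rationals. Rescale the competitor so that $\operatorname{tr}Q'=\operatorname{tr}Q$.

Consider any set of at least $N-3$ children. Let $\theta$ and $\theta'$ be the parameters of the two networks restricted to the hidden component and these children, and let $p$ be the length of $\theta$. Scaling changes the trace and preserves the moments. By Lemma 4.1, the trace and the moments of these children therefore generate a field of transcendence degree $p$. This field is contained both in the field generated by $\theta$ and in the field generated by the $p$ numbers $\theta'$. Hence $\theta'$ is algebraic over the field generated by $\theta$.

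Select three children other than the reference child. Let $K$ be generated by $Q$, $Q'$ and the $\xi_i$ of the remaining $N-3$ children. By the preceding paragraph, $K$ is algebraic over the field of the corresponding unprimed parameters. So the coordinates of the three selected $\eta_i$ are algebraically independent over $K$. Applying the same paragraph to the $N-3$ children and one selected child shows that its $\eta_i'$ is algebraic over $K(\eta_i)$.

The selected children are therefore a free family. Proposition 3.1(b) gives $Q'=\kappa Q$ after relabeling, and the traces give $\kappa=1$. Part (d) identifies the $N-3$ remaining children. Repeating the argument with a disjoint triple identifies the other three.

For the second statement, there are $2^N-1\le n^2-1$ nontrivial moments, and $p-(n^2-1)\ge2$. The Jacobian has locally constant rank almost everywhere. At those points the level sets have dimension at least two, whereas equivalence classes have dimension one. ∎

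### 4.2 Connected hidden components

When $Q$ is not generic, the preceding argument no longer shows that the competitor's parameters are algebraic over the true ones. We instead measure how strongly $Q'$ can be tuned to the children. Let $K_0$ be the field generated by the entries of $Q$ and $Q'$, and let $\tau=\operatorname{trdeg}(K_0/F)$.

The *deficiency* of a set of children over a field $K$ is the number of coordinates of their $\eta_i$, minus the transcendence degree of these coordinates over $K$. It has two elementary properties:

- The deficiency of a disjoint union is at least the sum of the deficiencies.
- Extending the field raises a deficiency by at most the transcendence degree of the extension.

Let $\tau_U$ be the deficiency over $K_0$ of all the children of $U$. Generic children have deficiency zero over $F$, so
$$\tau_{U_1}+\dots+\tau_{U_t}\le\tau\qquad\text{for disjoint }U_1,\dots,U_t. \tag{3}$$

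This count is in the spirit of Sontag [2002]. The next lemma is an algebraic version of the idea that conditioning on a few variables makes most of the others nearly independent (Montanari [2008], Raghavendra and Tan [2012]).

**Lemma 4.2** *Let $|U|\le k$, and suppose that each $j\in U$ has at least $2\tau_U+216d^2k^2$ children. Given at most $2k$ prescribed children, $U$ has a free family over some field $K\supseteq K_0$ in which the prescribed children lie.*

*Proof.* Call a child *fresh* over a field if its deficiency is zero. Define its *level* as the transcendence degree of $\xi_i$ over that field, an integer between $0$ and $4d$. After $b$ of the $\xi_i$ have been adjoined to $K_0$, at most $\tau_U+4db$ children of $U$ are not fresh. As long as $b\le27dk^2$, at least half of the children of each $j\in U$ are therefore fresh.

First adjoin the prescribed children, and then make a sequence of attempts. An attempt starts from the current field $K$ and tries to select three children of each $j\in U$, one at a time, adjoining each when it is selected. A child may be selected if it is fresh over the current field and its level has not changed since the attempt began. If the attempt is completed, additivity of transcendence degree in towers shows that the selected children are a free family over $K$.

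If an attempt gets stuck at a component $j$, then every fresh child of $j$ has lost at least one level during the attempt. The average level of the children of $j$ has thus dropped by at least $1/2$. We start the next attempt from the enlarged field.

The sum of the average levels over $j\in U$ is initially at most $4dk$, so at most $8dk$ attempts fail. The total number of adjoined children is at most $2k+3k(8dk+1)\le27dk^2$, as required. ∎

*Proof of Theorem 3.1.* Take generic children and any competitor. Put $k=2\Delta+1$ and
$$U_j=\{j\}\cup\mathrm{Par}(j)\cup\mathrm{Par}'(j).$$
Call $j$ *bad* if $\tau_{U_j}>4k^2d^{\Delta+2}$, and *good* otherwise. Let $\beta$ be the number of bad components.

Each $U_j$ has at most $k$ elements, and each component belongs to at most $k$ of these sets. We can therefore choose at least $\beta/k^2$ bad components whose sets $U_j$ are disjoint. By (3),
$$\tau\ge4d^{\Delta+2}\beta. \tag{4}$$

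If $j$ is good, Lemma 4.2 applies to $U_j$ with its reference children prescribed, because $N_0\ge8k^2d^{\Delta+2}+216d^2k^2$. Proposition 3.1 gives $Q'^j=\kappa_jQ^j$. It also gives $\kappa_j=\kappa_l$ whenever a visible edge joins two good components. The relabelings and the numbers $\kappa_j$ do not depend on the set $U_j$ from which they are obtained.

Deleting the bad components splits the graph of visible edges into at most $1+\Delta\beta$ pieces. So $K_0$ is generated over $F$ by one number $\kappa_j$ per piece, together with at most $d^{\Delta+2}$ rates per bad component. Hence
$$\tau\le1+(\Delta+d^{\Delta+2})\beta\le1+2d^{\Delta+2}\beta.$$
Comparison with (4) shows that $\beta=0$. All components are good, and $Q'=\kappa Q$ after relabeling.

Rescale the competitor so that $Q'=Q$. Now $K_0=F$ and every $\tau_U$ is zero. Given any child of a component $j$, apply Lemma 4.2 to $U=\{j\}$, prescribing this child and the reference child. Proposition 3.1(d) gives $\eta_i'=\eta_i$. ∎

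We now return to singularly perturbed networks.

**Corollary 4.1** *Under the hypotheses of Theorem 3.1, for almost all rates of the children, its conclusion holds for the hidden rate matrix $Q/\epsilon$ for all but finitely many $\epsilon>0$.*

*Proof.* The exceptional set in Theorem 3.1 is semialgebraic by the Tarski–Seidenberg theorem, and it has measure zero. It therefore lies in the zero set of a nonzero polynomial $g(f,r)$. The network $(Q/\epsilon,f,r)$ is equivalent to $(Q,f,\epsilon r)$. If $g(f,r)\neq0$, then $g(f,\epsilon r)$ is a nonzero polynomial in $\epsilon$. ∎

In the limit $\epsilon\to0$, by contrast, the reduced CTBN of Friedman and Kupferman [2006] has no edges at all. Its components are independent, and they depend on $Q$ only through the one-component marginals of $\pi$.

## 5 Examples

**Example 5.1** Let $Z\in\{-1,1\}$ flip at rate $\gamma/2$, where $\gamma=1/\epsilon$. Take children with $r_i\equiv\lambda_i$ and $f_i(z)=\frac12+\alpha_iz$, where $0<|\alpha_i|<\frac12$. By (2), their covariances are
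$$C_{il}=\beta_i\beta_l\Big(1+\frac{2\gamma}{\lambda_i+\lambda_l}\Big),\qquad \beta_i=\frac{\alpha_i\lambda_i}{\lambda_i+\gamma}.$$
A static binary hidden variable would give $C_{12}C_{34}=C_{13}C_{24}$. Here, with speeds $(1,1,3,3)$,
$$\frac{C_{12}C_{34}}{C_{13}C_{24}}=\frac43\Big(1-\frac1{(\gamma+2)^2}\Big).$$
The ratio is $32/27$ at $\epsilon=1$ and $143/108$ at $\epsilon=0.1$. Given these speeds, it determines $\epsilon$ whatever the $\alpha_i$, although every covariance tends to zero with $\epsilon$.

**Example 5.2** Let $\pi(z_1,z_2)\propto e^{z_1z_2}$ on $\{-1,1\}^2$, and let each $Z_j$ be resampled from its conditional distribution at rate $\omega_j$. The equilibrium is $\pi$ for all $\omega_1,\omega_2>0$, so snapshots of $Z$ itself say nothing about these rates. Assumption 3.1 holds, however. By Theorem 3.1, snapshots of enough generic children determine $\omega_1/\omega_2$. The children are more informative than a perfect instantaneous measurement of the hidden state.

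**Example 5.3** Some condition on the children is necessary. If every $f_i$ is constant, then $v_I=\pi f_I$ solves (1). The children are then independent at equilibrium, whatever $Q$ and the $r_i$ may be.

## 6 Discussion

We have shown that the equal-time dependence among generic children can encode the graph and the rates of a hidden CTBN, together with the ratio between the hidden and the observed time scales. Each child summarizes the past of its parent in a different way, and finitely many such summaries replace a time series.

The results concern identifiability only. They provide neither an efficient algorithm nor a bound on the number of snapshots. Since the children become independent as $\epsilon\to0$, no such bound can be uniform in $\epsilon$. The constant $N_0$ has not been optimized, and Theorem 3.2 suggests that it can be lowered considerably.

The proofs also use the layout: the children are binary, each has one known parent, and they affect neither each other nor the hidden network. Children with several parents, and feedback from slow components to fast ones, are not covered.

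## A Proof of Proposition 3.1

Throughout, "general" means outside a proper algebraic subset.

### A.1 Fast children and poles

We use two limits. For the first, let $r_i=s\rho+c$, where $\rho$ has no zero entry, and let $f_i\to f$ as $s\to\infty$. Keep the children in a set $I\not\ni i$ fixed, with nonzero denominators. Dividing (1) by $s$ and using induction on $|I|$ gives
$$v_{I\cup\{i\}}\longrightarrow v_I\,f. \tag{5}$$
In any moment, an infinitely fast child is thus replaced by the function $f$ of its parent.

For the second limit, define the centered moments
$$u_I(z)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}v_J(z)f_{I\setminus J}(z).$$
Stationarity, applied to $\mathbf 1\{Z=z\}\prod_{i\in I}(Y_i-f_i(z))$, gives the identity of rational functions
$$r_I(z)u_I(z)=\sum_{y\in S}q_{y,z}\sum_{J\subseteq I}u_J(y)\prod_{i\in I\setminus J}\big(f_i(y)-f_i(z)\big).$$
Suppose that $r_i/s\to\rho_i$, that the $f_i$ converge, and that no $\rho_J$ with $J\ne\emptyset$ has a zero entry. Induction gives, for $I\neq\emptyset$,
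$$s\,u_I(z)\longrightarrow\frac{\Gamma_I(z)}{\rho_I(z)},\qquad \Gamma_I(z)=\sum_y\pi(y)q_{y,z}\prod_{i\in I}\big(f_i(y)-f_i(z)\big). \tag{6}$$
When $r_i=s\rho_i$, the moments are analytic in $1/s$ and in the other parameters near $s=\infty$, and
$$m_I=\pi(f_I)+\frac1s\sum_{\emptyset\ne J\subseteq I}\sum_z\frac{\Gamma_J(z)f_{I\setminus J}(z)}{\rho_J(z)}+O(s^{-2}). \tag{7}$$

Now let $I$ consist of two or three children of the same component $Z_j$. Write the denominator of $m_I$, in lowest terms, as $P(r_I)E$, where every irreducible factor of $E$ is a polynomial in $r_J$ for some proper subset $J$ of $I$. Let $\Sigma_{|I|}\subset\mathbb C^{d_j}$ be the zero set of $P$.

**Lemma A.1** *The normals to $\Sigma=\Sigma_{|I|}$ at any dense set of its smooth points span $\mathbb C^{d_j}$. If $\Sigma+w\subseteq\Sigma$, then $w=0$.*

*Proof.* The denominators of the coefficients in the expansion (7) divide powers of the top-degree homogeneous part of $P(r_I)E$, evaluated at $\rho$.

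Fix $b\in S_j$. The coefficient of $1/s$ has a pole on the hyperplane $\rho_I(b)=0$, with residue $\sum_{z:z_j=b}\Gamma_I(z)$. This residue is not identically zero: take every $f_i$ to be the indicator of a state from which $Z_j$ can jump to $b$. The top-degree part of $E$ cannot produce this pole, since each of its factors omits some $\rho_i$. Hence the top-degree part $P^{\rm top}$ of $P$ vanishes on every coordinate hyperplane. In particular $\Sigma$ is not empty.

Suppose that $w$ is tangent to $\Sigma$ on a dense set. Each irreducible factor $g$ of $P$ then divides $\partial_wg$, so $\partial_wg=0$. Thus $P$ and $P^{\rm top}$ are invariant under translation by multiples of $w$. If $w(b)\ne0$, translating the $b$-th coordinate hyperplane gives $P^{\rm top}=0$, which is impossible. So $w=0$, and the first claim follows.

If $\Sigma+w\subseteq\Sigma$, then $P(\sigma+tw)=0$ for all $\sigma\in\Sigma$ and all positive integers $t$, and hence for all complex $t$. So $w$ is everywhere tangent to $\Sigma$, and $w=0$. ∎

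### A.2 The proof

**Step 1: varying the free family.** For each child of the family, let $C_i$ be the smallest algebraic set that is defined over the algebraic closure $\bar K$ and contains $\xi_i$. It is irreducible. By the first condition of Definition 3.1, its projection to the coordinates $\eta_i$ has dense image. By the second condition, the smallest such set containing the whole tuple $(\xi_i)$ is the product $\prod C_i$.

Consequently the equations $m_I=m_I'$, $|I|\le|U|+2$, hold identically on this product. Here $I$ may also include children that lie in $K$, whose parameters stay fixed. No denominator vanishes identically, because none vanishes at the original point.

We intersect each $C_i$ with a general affine subspace through a general point, and keep the component through that point. This preserves the properties just listed, and lets us assume that $C_i$ has the same dimension as the space of the $\eta_i$. Let $C_i^\circ$ be a dense Zariski-open subset on which $C_i$ is smooth, $\eta_i$ is a system of local coordinates, and $dr_i'$ has constant rank.

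**Step 2: the speeds correspond affinely.** Let $I=\{1,2,3\}$ be the members of the family with parent $Z_j$. By Lemma A.1 we can choose smooth points $\sigma_1,\dots,\sigma_{d_j}$ of $\Sigma_3$ with linearly independent normals $\nu_t$. We may also require that the numerator of $m_I$ does not vanish identically on any of the affine spaces $\{r_I=\sigma_t\}$.

Let $X_t$ be the subset of $C_1^\circ\times C_2^\circ\times C_3^\circ$ on which $r_I=\sigma_t$. It is nonempty, and its projection to any two factors is an open map. At a general point of $X_t$, the numerator of $m_I$ is therefore nonzero, and so is $\det(R_J'-Q')$ for each nonempty proper subset $J\subset I$. Moreover, a general pair $(x_1,x_2)\in C_1\times C_2$ extends to such a point of $X_t$ for every $t$.

Near such a point, $m_I$ has a pole along the smooth hypersurface $\Xi=\{r_I\in\Sigma_3\}$. Since $m_I=m_I'$, the function $h=\det(R_I'-Q')$ vanishes on $\Xi$. Write $h=g^eh_0$, where $e\ge1$, $g$ is a local equation of $\Xi$, and $h_0$ does not vanish identically on $\Xi$. As $h$ is a function of $r_I'$, the form
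$$g^{1-e}\,dh=e\,h_0\,dg+g\,dh_0 \tag{8}$$
is, off $\Xi$, a linear combination of the $d_j$ components of $dr_I'=dr_1'+dr_2'+dr_3'$.

Restrict (8) to the directions of $C_i$, for $i=1,2$, and let the point approach $\Xi$. Since $dr_i'$ has constant rank, the restriction of $dg$ lies in the span of the components of $dr_i'$. This holds first where $h_0\ne0$, and then everywhere nearby on $\Xi$ by continuity. Thus $\nu_t\cdot dr_i$ lies in this span for every $t$. The span has dimension at most $d_j$, so
$$dr_i'=T_i(x_i)\,dr_i$$
for an invertible matrix $T_i(x_i)$.

In particular $dr_I'$ has constant rank $d_j$ nearby, and we may pass to the limit in (8) without restricting it. We obtain $\nu_t\cdot dr_I=\nu_t'\cdot dr_I'$ for some row vector $\nu_t'$. Hence
$$\nu_tT_1(x_1)^{-1}=\nu_t'=\nu_tT_2(x_2)^{-1}\qquad\text{for every }t.$$
So $T_1(x_1)=T_2(x_2)$ for general pairs, and both equal a constant matrix $T$. By symmetry and irreducibility,
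$$r_i'=Tr_i+c_i\quad\text{on }C_i,\qquad i=1,2,3, \tag{9}$$
with constant vectors $c_i$.

**Step 3: the hidden states correspond.** For a child of $Z_j$ with parameters $(f,r)$, define the $d_j\times d_j$ matrix $H(r)$ by
$$(H(r)f)(b)=\sum_{z:z_j=b}v_{\{i\}}(z).$$
Write $m_{\{1,2\}}=f_1^{\top}B(r_1,r_2)f_2$, and let $D$ be the diagonal matrix of the equilibrium distribution of $Z_j$. By (5),
$$H(s\rho+c)\to D,\qquad B(s\rho+c,r_2)\to H(r_2),$$
and likewise for the competitor. In particular $H$ and $H'$ are invertible at general points.

Fix a general $r_2$. Choose $d_j$ points of $C_2$ above it whose coordinates $f_2$ are the columns of an invertible matrix $\Psi$. Let $\Psi'$ be the matrix of their coordinates $f_2'$. On $C_1$ we have
$$\Psi^{\top}B(r_1,r_2)^{\top}f_1=\Psi'^{\top}B'(r_1',r_2')^{\top}f_1'.$$
For a fixed general $r_1$, the left side takes a spanning set of values, and $r_1'$ is fixed by (9). The matrix on the right is therefore invertible. It follows that $f_1'=L_1(r_1)f_1$ for a rational matrix $L_1$.

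By (9), $r_1'$ becomes fast when $r_1$ does. So for general $\rho$, the matrix $L_1(s\rho)$ tends to an invertible limit $\Lambda_1$ that does not depend on $\rho$. The same holds for the other two children. From now on, the equations $m_I=m_I'$ are identities of rational functions of the unprimed parameters.

Make the three children infinitely fast, one after another, in the moments of orders two and three. By (5),
$$\Lambda_1^{\top}D'\Lambda_2=D,\qquad \Lambda_1^{\top}D'\operatorname{diag}(\Lambda_3f)\Lambda_2=D\operatorname{diag}(f).$$
Thus $\Lambda_2^{-1}\operatorname{diag}(\Lambda_3f)\Lambda_2=\operatorname{diag}(f)$ for every $f$. We conclude by simultaneous diagonalization, as in Leurgans et al. [1993]. Taking $f$ with distinct entries shows that $\Lambda_2$ is a permutation matrix times a diagonal matrix, and then $\Lambda_3$ is that permutation matrix. By symmetry, all three $\Lambda_i$ are the same permutation matrix.

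Relabel the competitor so that this permutation is the identity, and do so for every $j\in U$. Making one child of each $j\in U$ infinitely fast shows that $Z_U$ has the same distribution in both networks. Pairing a reference child with an infinitely fast child of the same parent shows that its conditional means agree. These means are distinct, so the relabeling is unique. This proves (a).

Pairing a member of the family with an infinitely fast child of the same parent gives, for later use,
$$H(r)=H'(Tr+c_i)L_i(r). \tag{10}$$

**Step 4: the hidden rates correspond.** Fix $j\in U$. Use the third child of $Z_j$, and one child of every other component of $U$, to read off $Z_U$ by (5). We find that the sums $\sum_{z:z_U=w}v_J(z)$ agree in the two networks, for every state $w$ of $Z_U$ and every $J\subseteq\{1,2\}$.

Write $u_J(w)$ for the sum of $u_J(z)$ over $z_U=w$. The conditional covariance of children 1 and 2 given $Z_U=w$, multiplied by $\pi(w)$, is
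$$u_{\{1,2\}}(w)-u_{\{1\}}(w)u_{\{2\}}(w)/\pi(w).$$
It depends only on the sums above, so it is the same in both networks.

Take $r_i=s\rho_i$ with $\rho_i$ general, and let $f_1=f_2$ be the indicator of a state $a\neq w_j$. Then $r_i'/s\to T\rho_i$ and $f_i'\to f_i$. Multiplying by $s$ and using (6) gives
$$\frac{\Phi(a,w)}{\rho(w_j)}=\frac{\Phi'(a,w)}{(T\rho)(w_j)},\qquad\rho=\rho_1+\rho_2.$$
Here $\Phi(a,w)$ is the equilibrium frequency of the jumps of $Z_j$ from $a$ that lead to $Z_U=w$.

For each $b\in S_j$, some $\Phi(a,w)$ with $w_j=b$ is positive. Hence $T$ is diagonal with positive entries $\kappa(b)$, and $\Phi'(a,w)=\kappa(w_j)\Phi(a,w)$.

Let $\phi(a,b)$ be the equilibrium frequency of the jumps of $Z_j$ from $a$ to $b\ne a$. In both networks, the flow out of $a$ equals the flow into $a$. Therefore
$$\sum_b\phi(a,b)\kappa(b)=\kappa(a)\sum_b\phi(b,a)=\kappa(a)\sum_b\phi(a,b).$$
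By irreducibility and the maximum principle, $\kappa$ is constant. Its value is the ratio $\kappa_j$ of the jump frequencies.

If $U$ contains the parents of $j$ in both networks, then $\Phi$ and $\Phi'$ are the respective conditional rates, multiplied by the same positive probability. This proves (b).

**Step 5: the units of time agree.** Let a visible edge join $j,l\in U$. Take members of the family with parents $Z_j$ and $Z_l$, now numbered 1 and 2. Give them constant speeds $\lambda_1,\lambda_2$. By (10), each $L_i$ is regular at all but finitely many constant speeds, so the identity $m_{\{1,2\}}=m'_{\{1,2\}}$ may be restricted in this way.

Choose $f_1,f_2$ so that $G_{12}$ or $G_{21}$ is nonzero. Both are rational, vanish at infinity, and have all their poles in the open left half-plane. Hence $G_{12}(\lambda)+G_{21}(-\lambda)$ is not identically zero. By (2), $m_{\{1,2\}}$ has a pole along the line $\lambda_1+\lambda_2=0$.

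The poles of $m'_{\{1,2\}}$ lie on finitely many lines on which $\lambda_1$, $\lambda_2$ or $\kappa_j\lambda_1+\kappa_l\lambda_2$ is constant. So $\kappa_j=\kappa_l$, which proves (c).

**Step 6: the rates of the children.** Suppose that $Q'=Q$, so that $T$ is the identity. Return to the three members with parent $Z_j$. We have
$$B(r_1,r_2)=L_1(r_1)^{\top}B(r_1+c_1,r_2+c_2)L_2(r_2).$$
Comparing the poles that involve both $r_1$ and $r_2$ gives $\Sigma_2+c_1+c_2\subseteq\Sigma_2$. By Lemma A.1, $c_1+c_2=0$. The same holds for the other two pairs, so every $c_i$ is zero. By (10), every $L_i$ is the identity.

Let child 0 have parent $Z_j$ and lie in $K$. As functions of $\eta_1$,
$$m_{\{0,1\}}(\eta_0,\eta_1)=m_{\{0,1\}}(\eta_0',\eta_1).$$
Since $\eta_0$ is generic over $F$, the numerator and the denominator on the left remain coprime after $\eta_0$ is substituted. The left side thus has poles along $r_1\in\Sigma_2-r_0$.

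The poles on the right lie in $\Sigma_2-r_0'$ or in $\{\det(R_{\{1\}}-Q)=0\}$. The latter set contains no component of $\Sigma_2-r_0$. Indeed, each component of $\Sigma_2$ has a point $\sigma$ that is algebraic over $F$, and the coordinates of $\sigma-r_0$ are then algebraically independent over $F$.

Hence $\Sigma_2-r_0\subseteq\Sigma_2-r_0'$, and Lemma A.1 gives $r_0'=r_0$. Finally, making child 1 infinitely fast gives $H(r_0)f_0=H(r_0)f_0'$. The matrix $H(r_0)$ is invertible because $r_0$ is generic, so $f_0'=f_0$. This proves (d). ∎

## B Proof of Lemma 4.1

Invariance under scaling bounds the rank by $p-1$. Rank cannot increase in a limit, so it suffices to find a limit of Jacobians, with rescaled columns, whose kernel has dimension at most one.

**Coordinates.** Split the children into groups $\mathcal A$ and $\mathcal B$, each of size at least $\max(4,\lceil\log_2n\rceil+1)$. Either size $\ell$ satisfies
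$$2^\ell\ge n+2\ell. \tag{11}$$
We describe $Q$ by $\pi$ and the flows $\phi(a,b)=\pi(a)q_{a,b}$, $a\ne b$. The flows are subject only to the balance of inflow and outflow at each state.

Regard $m=(m_I)$ as a vector in $(\mathbb C^2)^{\otimes N}$. With the tensor factors in their natural order, define
$$p_b=\bigotimes_i(1,f_i(b)),\qquad e_I^{ab}=\bigotimes_{i\in I}(0,f_i(a)-f_i(b))\otimes\bigotimes_{i\notin I}(1,f_i(b)),\qquad x_{ab}=\sum_{I\ne\emptyset}\frac{e_I^{ab}}{\rho_I(b)}.$$
Note that $\sum_Ie_I^{ab}=p_a$. A superscript $\mathcal A$ or $\mathcal B$ denotes the same object formed from one group. For $r_i=s\rho_i$, equation (7) reads
$$m=\sum_b\pi(b)p_b+\frac1s\sum_{a\ne b}\phi(a,b)x_{ab}+O(s^{-2}).$$

**Two limits.** Label the states by the integers modulo $n$. Evaluate the Jacobian at a positive $\pi$ and at the cyclic flow, for which $\phi(b-1,b)=1$ and all other flows are zero. The moments are regular there.

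Multiply the columns for $\phi$ and $\rho$ by $s$, and let $s\to\infty$. Then evaluate at $t\rho_i$ in place of $\rho_i$ for $i\in\mathcal A$, multiply the columns for these speeds by $t^2$, and let $t\to\infty$. Every element of the limiting kernel gives a relation
$$\sum_a\big(\alpha_a+\partial_{\nu_{a+1}}x^{\mathcal A}_{a,a+1}\big)\otimes p_a^{\mathcal B}+\sum_bp_b^{\mathcal A}\otimes\Big(\beta_b+\sum_{a\neq b}\dot\phi(a,b)x_{ab}^{\mathcal B}+\partial_{\mu_b}x^{\mathcal B}_{b-1,b}\Big)=0. \tag{12}$$
Here $\dot\phi$ is a balanced variation of the flow, and $\nu_b$, $\mu_b$ are variations of the speeds of the two groups in state $b$. The vector $\alpha_a$ is a combination of the derivatives of $p_a^{\mathcal A}$ with respect to the $f_i(a)$. The vector $\beta_b$ lies in the space $\mathcal T_b^{\mathcal B}$ spanned by $p_b^{\mathcal B}$ and its derivatives. The variations of $\pi$ and $f$ vanish if all the $\alpha_a$ and $\beta_b$ do.

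We need three linear independence statements, valid for general $f$ and positive $\rho$. Each is a Zariski-open condition, so they may be checked separately, and one state at a time.

**(i)** *The vectors $p_a^{\mathcal B}$ are independent.* Product vectors span the tensor space, and $n\le2^{|\mathcal B|}$, so they can be chosen independent one at a time.

**(ii)** *Fix $a$ and let $b=a+1$. The $n$ vectors $p_c^{\mathcal A}$, the $|\mathcal A|$ derivatives of $p_a^{\mathcal A}$, and the $|\mathcal A|$ derivatives of $x_{ab}^{\mathcal A}$ with respect to the speeds are independent.*

Use the basis $e_I^{ab}$, $I\subseteq\mathcal A$, so that vectors become functions of $I$. The vector $p_b^{\mathcal A}$ is the indicator of $I=\emptyset$. The vector $p_a^{\mathcal A}$ and its derivatives form a basis of the affine functions $g(I)=g_0+\sum_{i\in I}g_i$. A variation $\nu$ of the speeds gives the function $-\nu_I/\rho_I^2$ on nonempty sets, where $\rho_i=\rho_i(b)$ and $\nu_I=\sum_{i\in I}\nu_i$.

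A relation among these vectors therefore implies $g(I)\rho_I^2=\nu_I$ for all $I$. View both sides as multilinear polynomials in the indicator of $I$. The cubic terms give
$$g_i/\rho_i+g_k/\rho_k+g_l/\rho_l=0\qquad\text{for all distinct }i,k,l.$$
Since $|\mathcal A|\ge4$, every $g_i$ is zero. The quadratic terms then give $g_0=0$, and so $\nu=0$ and the relation is trivial. By (11), the other $n-2$ product vectors can be added one at a time without losing independence.

**(iii)** *Fix $b$. If the expression in the large parentheses of (12) vanishes, then $\beta_b=0$, $\dot\phi(a,b)=0$ for $a\ne b-1$, and $\mu_b=\dot\phi(b-1,b)\,(\rho_i(b))_{i\in\mathcal B}$.*

First omit the terms with $a\ne b-1$, and put $\kappa=\dot\phi(b-1,b)$ and $\mu=\mu_b$. In the basis $e_I^{b-1,b}$, the space $\mathcal T_b^{\mathcal B}$ is spanned by the vectors with $|I|\le1$. So the relation gives
$$\kappa/\rho_I-\mu_I/\rho_I^2=0\qquad\text{for }|I|\ge2.$$
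Since $|\mathcal B|\ge3$, this forces $\mu=\kappa\rho$, and then $\beta_b=0$.

The vectors used so far span a space of dimension $2|\mathcal B|+1$. As $(f_i(a))_{i\in\mathcal B}$ varies, the vectors $x_{ab}^{\mathcal B}$ span a complement of $p_b^{\mathcal B}$. By (11), the remaining $n-2$ of them can be chosen one at a time without creating a new relation. This proves (iii).

**Conclusion.** Reduce the first tensor factor in (12) modulo the span of the $p_c^{\mathcal A}$. By (i) and (ii), all the $\alpha_a$ and $\nu_b$ vanish. The $p_b^{\mathcal A}$ are independent, so each expression in the large parentheses vanishes too.

By (iii), $\dot\phi$ is supported on the cycle, and it determines all the remaining variations. A balanced flow on a cycle is constant. The limiting kernel therefore has dimension at most one. ∎
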